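\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Norm{\mathcal N}
\def\KL{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Learning correlation from past tasks in fixed-budget Bayesian
optimization: the minimax price of an unknown Gaussian prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for the best of $K$ correlated arms with a budget of $T$
pulls, when the Gaussian prior is unknown and must be learned from $n$
completely recorded past tasks. The benchmark is the exact Bayes-optimal policy,
which knows the prior and has the same budget. We give a method whose expected
simple regret exceeds this benchmark by $O(\sqrt{T\log K/n})$, for every
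Gaussian prior with variances at most one and every jointly Gaussian observation
model. The rate is minimax optimal: a matching lower bound holds, with exact
observations, whenever $T\ge2$, $K\ge2T^2$ and $n\ge T+\log K$. The history
needed is therefore linear in the budget and logarithmic in the number of arms,
with no assumption of smoothness, low rank or kernel family. The method plans in
an empirical model and uses held-out tasks to convert real observations into
ones that follow that model exactly. The conversion is cheap and applies to any
planner, although exact planning may be expensive. Without it, the usual plug-in
posterior can be biased by order $T/\sqrt n$.
\end{abstract}

\section{Introduction}

We study the problem of recommending one of $K$ alternatives after $T$
adaptively chosen evaluations. When $K$ is much larger than $T$, most
alternatives are never tried, and what we learn about them comes from their
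correlation with those that are. Bayesian optimization encodes this correlation
in a Gaussian prior. The prior determines a best possible policy, but in
practice the prior itself has to be estimated.

A representative example is the traffic experiment of \citet{hoffman}. Following
\citet{srinivas}, they set the prior covariance of $357$ road sensors to the
empirical covariance of earlier readings, and found that modelling correlation
mattered more than tailoring the algorithm to best arm identification. Their
history was several times larger than the number of arms. A second example is
automatic machine learning, where the history is a table of scores of many
configurations on a modest number of earlier datasets. There the empirical
covariance is far from having full rank. How much history is needed to obtain
the full benefit of correlation?

Three difficulties arise. First, a general Gaussian law on $\R^K$ cannot be
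\emph{estimated} in total variation from $n\le K$ samples. Second, a planner
searches over decision trees of depth $T$ and can \emph{overfit}, by selecting
arms whose apparent correlations are spurious. Third, the errors of the
estimated posterior \emph{accumulate} during a run, because they influence which
arms are pulled next.

In this work we determine the minimax cost of these difficulties. Suppose that
the past tasks are independent, completely recorded draws from the same Gaussian
model as the new task, and that the arms have prior variance at most one. We
show that the Bayes-optimal expected simple regret can be matched to within
$O(\sqrt{T\log K/n})$ using no additional pulls (Theorem~\ref{thm:upper}). With
exact observations, $T\ge2$, $K\ge2T^2$ and $n\ge T+\log K$, no method improves
on this by more than a constant factor (Theorem~\ref{thm:lower}). For such $T$
and $K$, and $\epsilon$ below a universal constant, it follows that
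\[
 n=\Theta\big(T\log K/\epsilon^2\big)
\]
past tasks are necessary and sufficient in the worst case to come within
$\epsilon$ of the Bayes-optimal policy. The upper bound extends to average
reward and, with a slack in the tolerance, to the probability of error
(Theorem~\ref{thm:error}). These are statistical results. We reduce the problem
to planning in a known Gaussian model, and any suboptimality of the planner is
added to the bound.

\section{Related work}

Fixed-budget best arm identification with a correlated Gaussian prior was
studied by \citet{hoffman}, and prior-dependent error bounds were given by
\citet{nguyen}. These analyses take a prior as input. The line of work closest
to ours is that of \citet{wang18,wang24}, who estimate an arbitrary mean and
covariance from past functions. They state regret bounds for variants of GP-UCB
and probability of improvement once $n$ slightly exceeds $T$. Those bounds are
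expressed through the maximum information gain and make no comparison with the
Bayes-optimal policy, even as $n\to\infty$. \citet{wang18} also point out that
the number of training tasks needed to learn an optimization strategy for a
given horizon is unclear.

In the bandit literature, priors have been learned across tasks for Thompson
sampling \citep{kveton,peleg} and for simple regret \citep{azizi}, with
guarantees polynomial in the number of arms or features. \citet{simchowitz}
bound the sensitivity of a broad class of policies in terms of the total
variation distance between the assumed and true priors. For the empirical prior
this distance equals one when $n\le K$ and the true covariance is nonsingular.
We know of no earlier guarantee against the Bayes-optimal policy that covers
general covariances with $n\ll K$.

Our tools are classical. Driving two processes with the same innovations is the
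Knothe--Rosenblatt coupling of causal transport \citep{backhoff}. We use the
decomposition of \citet{bartlett} in a sequential form. The use of symmetry to
obtain exactly independent pivots has a counterpart in conformal prediction
\citep{vovk}. Controlling selection bias by information goes back to
\citet{russo}, and we combine it with the sequential couplings of \citet{marton}
and \citet{talagrand}.

\section{Problem formulation}

There are $K\ge2$ arms and $T\ge1$ rounds. A \emph{task} consists of the arm
means $\mu=(\mu_k)_{k\le K}$ and a table $(y_{kt})_{k\le K,t\le T}$, where
$y_{kt}$ is the value seen if arm $k$ is pulled in round $t$. We assume only
that the joint law $P$ of these variables is Gaussian, possibly degenerate, and
we write
\[
 s^2=\max_k\operatorname{Var}(\mu_k).
\]
The usual model has $\mu\sim\Norm(m,G)$ and
$y_{kt}=\mu_k+\sigma\varepsilon_{kt}$, with independent standard normal
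$\varepsilon_{kt}$ and any $\sigma\ge0$. Biased observations and correlated or
arm-dependent noise are also covered.

A \emph{policy} $\pi$ selects $a_t$ from its earlier observations, possibly at
random, and observes $y_t=y_{a_tt}$. After $T$ rounds it recommends an arm
$\Omega_T$, which need not have been pulled. Its value is
$V(\pi;P)=\E\mu_{\Omega_T}$. The Bayes-optimal value
$V^*(P)=\max_\pi V(\pi;P)$ is attained by backward induction.

A \emph{learner} does not know $P$. It receives $n$ independent past tasks drawn
from $P$, and then acts as a policy on a new independent task. In the usual
model with known $\sigma$ it is enough to record the past mean vectors, since
the learner can generate the tables by adding noise. The learner's
\emph{excess regret} is
\[
 V^*(P)-\E\mu_{\Omega_T},
\]
where the expectation includes the history. Writing $R_k=\max_j\mu_j-\mu_k$,
this is the learner's expected simple regret $\E R_{\Omega_T}$ minus that of the
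Bayes-optimal policy. Throughout, $c$ and $C$ denote positive universal
constants, and $\|\cdot\|$ is the Euclidean or operator norm.

\section{Bayesian bandits in innovation form}
\label{sec:innov}

Any Gaussian model can be written using feature vectors in some $\R^d$ as
\[
 \mu_k=m_k+\ip{x_k}{\theta},\qquad
 y_{kt}=m_{kt}+\ip{x_{kt}}{\theta},\qquad \theta\sim\Norm(0,I_d),
\]
with $\|x_k\|\le s$. Let $X$ have rows $x_k^\top$. Given the pulled arms, let
$u_1,\dots,u_T$ be the Gram--Schmidt orthonormalization of
$x_{a_11},\dots,x_{a_TT}$. Here and below, Gram--Schmidt returns zero for a
vector in the span of its predecessors. Put $Q_t=I-\sum_{j\le t}u_ju_j^\top$.

The \emph{innovation} $\xi_t$ is $\ip{u_t}{\theta}$ if $u_t\ne0$, and a fresh
standard normal otherwise. Since $u_t$ is chosen before $y_t$ is seen, Gaussian
conditioning shows that the innovations are independent standard normals under
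every policy. The observations are
\begin{equation}
 y_t=m_{a_tt}+\sum_{j\le t}\xi_j\ip{x_{a_tt}}{u_j},
 \label{eq:obs}
\end{equation}
and the final posterior of $\mu$ is $\Norm(M,G_T)$, where
\begin{equation}
 M_k=m_k+\sum_{t\le T}\xi_t\ip{x_k}{u_t},\qquad G_T=XQ_TX^\top.
 \label{eq:post}
\end{equation}

A \emph{rule} selects each $a_t$ from $\xi_{1:t-1}$, and $\Omega_T$ from
$\xi_{1:T}$, possibly using independent randomness. Within a given model,
Equation~\eqref{eq:obs} converts policies into rules and rules into policies,
and the value of a rule is $\E M_{\Omega_T}$. The advantage of a rule is that
the law of its input does not depend on the model. We can therefore run one rule
in two models with the same innovations, and it will pull the same arms in both.

Our second model is the \emph{empirical model} $\hat P$, the Gaussian law with
the sample mean and unbiased sample covariance of $q$ past tasks. Taking $q-1$
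orthonormal contrasts of those tasks shows that it has features
\begin{equation}
 \hat x=\Theta x/\sqrt{q-1},
 \label{eq:emp}
\end{equation}
where $\Theta$ is a $(q-1)\times d$ matrix of independent standard normals. We
write $\hat m$, $\hat u_t$, $\hat M$ and $\hat G_T$ for the corresponding
quantities in $\hat P$. All of them can be computed from the data.

\section{Calibrated empirical Bayes exploration}

In this section we describe the learner. Let $q=\lfloor n/2\rfloor\ge T+1$. We
use $q$ past tasks as a \emph{planning set}, from which we form $\hat P$ and
compute a base policy $\hat\pi$. The base policy may be arbitrary. For instance,
it may be BayesGap \citep{hoffman} run on the posteriors of $\hat P$, a network
trained on simulations from $\hat P$, or the Bayes-optimal policy for $\hat P$.

We would like to give the rule of $\hat\pi$ the true innovations of the new
task, but computing them requires $P$. We use another $q$ past tasks, the
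\emph{calibration set}, to construct a substitute. Fix a $q\times(q+1)$ matrix
$H$ whose rows are orthonormal and orthogonal to the all-ones vector, with first
row proportional to $(1,-1/q,\dots,-1/q)$. After each pull we stack the new
observation on the corresponding entries of the calibration tasks, apply $H$,
and orthonormalize against earlier rounds. Whatever $P$ is, this produces a
uniformly random frame. A single random rescaling turns its first coordinates
into independent standard normals. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[ht]
\caption{Calibrated empirical Bayes}
\label{alg:main}
\begin{algorithmic}[1]
\STATE form $\hat P$ and a base policy $\hat\pi$ from the planning set
\STATE draw $\zeta$ from the chi distribution with $q$ degrees of freedom
\FOR{$t=1,\dots,T$}
 \STATE pull the arm $a_t$ requested by $\hat\pi$ and observe $y_t$
 \STATE read the entries $y^1_{a_tt},\dots,y^q_{a_tt}$ of the calibration tasks
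 \STATE obtain $e_t$ by orthonormalizing
  $H(y_t,y^1_{a_tt},\dots,y^q_{a_tt})^\top$ against $e_1,\dots,e_{t-1}$
 \STATE set $\xi_t=\zeta\,(e_t)_1$ if $e_t\ne0$; otherwise draw
  $\xi_t\sim\Norm(0,1)$
 \STATE report to $\hat\pi$ the value
  $\hat m_{a_tt}+\sum_{j\le t}\xi_j\ip{\hat x_{a_tt}}{\hat u_j}$
\ENDFOR
\RETURN the arm $\Omega_T$ recommended by $\hat\pi$
\end{algorithmic}
\end{algorithm}

With Helmert contrasts for $H$, steps 5--8 take $O(nT)$ arithmetic operations
per round. The calibration tasks are read only at the arms actually pulled. The
following theorem states that the base policy achieves on the real task nearly
the value it achieves in the empirical model, however it was optimized.

\begin{theorem}
\label{thm:upper}
Let $P$ be any Gaussian model, let $n\ge2T+2$, and put
$\delta=s\sqrt{2T\log(2K)/(q-1)}$.
\begin{enumerate}
\item[(a)] For every base policy computed from the planning set,
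Algorithm~\ref{alg:main} satisfies
\[
 \big|\E\mu_{\Omega_T}-\E V(\hat\pi;\hat P)\big|\le9\delta .
\]
\item[(b)] If $V(\hat\pi;\hat P)\ge V^*(\hat P)-\alpha$, its excess regret is at
most $\alpha+13\delta$.
\end{enumerate}
Moreover, for every $n\ge1$ there is a learner whose excess regret is at most
$42\,s\sqrt{T\log(2K)/n}$ for every Gaussian model.
\end{theorem}

\begin{proof}
We use two estimates proved in the appendix. Lemma~\ref{lem:plan} states that
every rule, even one chosen using the planning set, satisfies
\begin{equation}
 \E\|\hat M-M\|_\infty\le4\delta .
 \label{eq:plan}
\end{equation}
Lemma~\ref{lem:cal} states that the $\xi_t$ of Algorithm~\ref{alg:main} are
independent standard normals, independent of the planning set and of the base
policy's randomness. It also provides a standard normal vector $h$, independent
of all of these, such that the means of the new task satisfy
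\begin{equation}
 \E\|\mu-M-XQ_Th\|_\infty\le5\delta .
 \label{eq:cal}
\end{equation}
Here $M$ is defined by \eqref{eq:post} using the algorithm's $\xi_t$.

Given the planning set, the values reported in step 8 thus have exactly the law
of a run of $\hat\pi$ in $\hat P$. Hence
$\E V(\hat\pi;\hat P)=\E\hat M_{\Omega_T}$. Since
$\E(XQ_Th)_{\Omega_T}=0$, part (a) follows from \eqref{eq:plan} and
\eqref{eq:cal}.

For part (b), take the rule of the Bayes-optimal policy for $P$ and run it in
$\hat P$. For this rule \eqref{eq:plan} gives
\[
 \E V^*(\hat P)\ge\E\hat M_{\Omega_T}\ge\E M_{\Omega_T}-4\delta=V^*(P)-4\delta ,
\]
and we combine this with (a).

If $n\ge2T+2$ then $q-1\ge n/5$, and the last claim is (b) with $\alpha=0$.
Otherwise $n\le3T$, and we recommend the arm with the largest sample mean
$\bar m_k$ over the history. By Lemma~\ref{lem:max} its excess regret is at most
$\E\|\mu-m\|_\infty+2\E\|\bar m-m\|_\infty\le3s\sqrt{2\log(2K)}$, which is
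within the claimed bound.
\end{proof}

Since \eqref{eq:plan} and \eqref{eq:cal} control all arms at once, parts (a) and
(b) hold with the same proof for the average reward $T^{-1}\sum_t\mu_{a_t}$ in
place of $\mu_{\Omega_T}$. The probability of error also depends on the
posterior covariance, and we treat it next.

\begin{theorem}
\label{thm:error}
For every $\epsilon\ge0$ and $\eta>0$ there is a learner such that, for every
Gaussian model with $s\ge\eta$,
\[
 \Pr(R_{\Omega_T}>\epsilon+\eta)\le
 \inf_\pi{\Pr}_\pi(R_{\Omega_T}>\epsilon)
 +C\,\frac{s^2\log K}{\eta^2}\sqrt{\frac{T\log K}{n}} .
\]
The infimum is over all policies with budget $T$ that know $P$.
\end{theorem}

\begin{proof}
We may assume $n\ge\max(2T+2,T\log K)$, since otherwise the bound is trivial.
Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. With $\lambda=2\log K/\eta$, define the loss
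\[
 \ell_k(\mu)=\psi\Big(\frac2\eta\Big[\frac1\lambda\log\sum_je^{\lambda\mu_j}
 -\mu_k-\epsilon-\frac\eta2\Big]\Big).
\]
Then $\mathbf 1\{R_k>\epsilon+\eta\}\le\ell_k\le\mathbf 1\{R_k>\epsilon\}$.
Differentiation gives $\sum_i|\partial_i\ell_k|\le C/\eta$ and
$\sum_{ij}|\partial_{ij}\ell_k|\le C\log K/\eta^2$. By Gaussian interpolation
\citep[see][]{cck}, changing the covariance of a Gaussian argument from $A$ to
$A'$ changes $\E\ell_k$ by at most
$\frac12\max_{ij}|A_{ij}-A'_{ij}|\cdot\sup\sum_{ij}|\partial_{ij}\ell_k|$.

Fix a sequence of pulls. By the last claim of Lemma~\ref{lem:bartlett},
$(q-1)(\hat G_T)_{ij}$ is a sum of between $q-1-T$ and $q-1$ independent terms
with mean $(G_T)_{ij}$. Each term is a product of two centred Gaussians of
variance at most $s^2$. Bernstein's inequality and a union bound over $K^{T+2}$
choices give
\[
 \E\max_{a_{1:T},i,j}|(\hat G_T-G_T)_{ij}|\le Cs^2\sqrt{T\log K/n}.
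\]
Together with \eqref{eq:plan}, this shows that the expected losses of any rule
in $P$ and in $\hat P$, averaged over the planning set, differ by at most
$\kappa=C(s/\eta)^2\log K\sqrt{T\log K/n}$. By \eqref{eq:cal}, the expected loss
of Algorithm~\ref{alg:main} is also within $\kappa$ of that of its rule in $P$.

Let $\hat\pi$ minimize $\E\ell_{\Omega_T}(\mu)$ in $\hat P$. In that model it
does at least as well as the rule of any policy $\pi$ for $P$. The algorithm's
expected loss is therefore at most
$\Pr_\pi(R_{\Omega_T}>\epsilon)+3\kappa$.
\end{proof}

\textbf{Comparison with the plug-in method.} The customary method passes the
real observations directly to the base policy. For a fixed sequence of pulls,
the resulting posterior mean of an arm has error of order at most
$s\sqrt{T/n}$. A union bound over the $K^T$ sequences would cost a further
factor $\sqrt{T\log K}$. Section~\ref{sec:plugin} shows that a factor $\sqrt T$
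can really be lost. Algorithm~\ref{alg:main} avoids this loss because each
innovation is independent of the choices that precede it, so the effects of
overfitting add in quadrature.

\section{Lower bounds}

In the following subsections we show that the rate in Theorem~\ref{thm:upper}
cannot be improved, and we examine the roles of calibration and of the Gaussian
assumption.

\subsection{Arbitrary learners}

\begin{theorem}
\label{thm:lower}
Let $T\ge2$, $K\ge2T^2$ and $n\ge T+\log K$, and let observations be exact, so
that $y_{kt}=\mu_k$. For every learner there is a prior $\Norm(0,G)$ with
$\max_kG_{kk}\le1$ on which its excess regret is at least
$c\sqrt{T\log K/n}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard priors have correlations of
size about $\tau/\sqrt n$, for a small constant $\tau$. A policy that knows them
combines $T/2$ weak signals to choose which arms to try next, and gains order
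$\tau\sqrt{T\log K/n}$ over the case of independent arms. A learner gains at
most order $\tau^2\sqrt{T\log K/n}$. Since a learner may discard history, the
theorem also gives excess regret at least $c$ when $n<T+\log K$. This completes
the sample complexity statement in the introduction.

\subsection{The plug-in posterior}
\label{sec:plugin}

Let $T=2p$ and let observations be exact. Take $3p$ independent standard normal
arms, arranged as a set $S$ of size $p$ and $p$ pairs. Add an arm $0$ equal to
the sum of the paired arms divided by $\sqrt{2p}$, so that all arms have unit
variance. Consider a greedy policy that pulls $S$, computes the plug-in
posterior, and then pulls the member of each pair with the larger posterior
mean.

\begin{proposition}
Let the plug-in prior be the sample mean and covariance of $n>T$ past tasks. At
the end of this policy, the plug-in posterior mean $\hat\mu_0$ of arm $0$
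satisfies $\E(\hat\mu_0-\mu_0)\le-T/(8\sqrt{\pi n})$.
\end{proposition}

\begin{proof}
Let $f_k\in\R^{n-1}$ be the vector of orthonormal contrasts of the past values
of arm $k$. After observing a set $A$, the plug-in mean of arm $k$ is
$\hat m_k+\ip{f_k}{w_A}$. Here $w_A$ is the least-norm solution of
$\ip{f_j}{w}=\mu_j-\hat m_j$ for $j\in A$.

Condition on all past and present values of the arms in $S$. The $2p$
intermediate predictions are independent $\Norm(0,1/n+\|w_S\|^2)$ variables, so
the smaller one in each pair has mean at most $-\|w_S\|/\sqrt\pi$. Let $W$ be
the span of $(f_j)_{j\in S}$ and let $A$ be the final set of pulled arms. Then
$w_S\in W$ and $w_A-w_S\perp W$. The component orthogonal to $W$ of a rejected
arm's $f_k$ is centred and independent of both the selection and $w_A$. The last
$p$ pulls therefore leave the expected prediction of a rejected arm unchanged.
Its true value has mean zero, and predictions at pulled arms are exact. By
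linearity,
\[
 \E(\hat\mu_0-\mu_0)\le-\sqrt{p/(2\pi)}\;\E\|w_S\| .
\]
Finally, $\|w_S\|\ge\|\mu_S-\hat m_S\|/\|(f_j)_{j\in S}\|$. The numerator and
denominator are independent, with means at least $\sqrt{p/2}$ and at most
$2\sqrt n$ respectively. Jensen's inequality concludes the proof.
\end{proof}

Thus for $T\log T\ll n\ll T^2$ the plug-in posterior is wrong by an unbounded
number of prior standard deviations. In the same example the errors in
\eqref{eq:plan} and \eqref{eq:cal} tend to zero.

\subsection{Non-Gaussian priors}

For general bounded priors the history required can be exponential in $T$. Let
$T$ arms be independent and uniform on $\{-1,0\}$. Let one of the other $K-T$
arms equal $1$ and the rest equal $0$, where the index of the good arm is a
function $g$ of the first $T$ values. With exact observations, a policy that
knows $g$ has value $1$. Now draw $g$ uniformly at random. Unless the new
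pattern of $T$ values occurred in the history, the good arm is uniformly
distributed. Every learner therefore has average value at most
$n2^{-T}+(T+1)/(K-T)$.

\section{Conclusion}

We showed that order $T\log K/\epsilon^2$ completely recorded past tasks suffice
to come within $\epsilon$ of the Bayes-optimal fixed-budget policy, for any
Gaussian model with prior variances at most one. For $K\ge2T^2$, $T\ge2$ and
small $\epsilon$, this many are necessary in the worst case. The benefit of
correlation is thus available long before the prior can be estimated as a
distribution.

Several questions remain. Our lower bound uses exact observations, and we have
not determined the rate at each fixed noise level. Our guarantees are additive
on the scale of the prior, and do not cover the probability of exact
identification. We have not treated partially recorded histories. Finally, the
example in Section~\ref{sec:plugin} uses a greedy policy, and we do not know
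whether the exactly optimal policy for $\hat P$ also needs calibration.

{\small
\begin{thebibliography}{99}

\bibitem[Azizi et~al.(2023)]{azizi}
J.~Azizi, B.~Kveton, M.~Ghavamzadeh, and S.~Katariya.
Meta-learning for simple regret minimization. In \emph{AAAI}, 2023.

\bibitem[Backhoff et~al.(2017)]{backhoff}
J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko.
Causal transport in discrete time and applications.
\emph{SIAM Journal on Optimization}, 27, 2017.

\bibitem[Bartlett(1933)]{bartlett}
M.~S. Bartlett. On the theory of statistical regression.
\emph{Proceedings of the Royal Society of Edinburgh}, 53, 1933.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chernozhukov et~al.(2015)]{cck}
V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
Comparison and anti-concentration bounds for maxima of Gaussian random vectors.
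\emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[Hoffman et~al.(2013)]{hoffman}
M.~W. Hoffman, B.~Shahriari, and N.~de~Freitas.
Exploiting correlation and budget constraints in Bayesian multi-armed bandit
optimization. arXiv:1303.6746, 2013.

\bibitem[Kveton et~al.(2021)]{kveton}
B.~Kveton, M.~Konobeev, M.~Zaheer, C.-W. Hsu, M.~Mladenov, C.~Boutilier, and
C.~Szepesv\'ari. Meta-Thompson sampling. In \emph{ICML}, 2021.

\bibitem[Marton(1996)]{marton}
K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to
prove measure concentration. \emph{Annals of Probability}, 24, 1996.

\bibitem[Nguyen et~al.(2025)]{nguyen}
N.~Nguyen, I.~Aouali, A.~Gy\"orgy, and C.~Vernade.
Prior-dependent allocations for Bayesian fixed-budget best-arm identification in
structured bandits. In \emph{AISTATS}, 2025.

\bibitem[Peleg et~al.(2022)]{peleg}
A.~Peleg, N.~Pearl, and R.~Meir.
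Metalearning linear bandits by prior update. In \emph{AISTATS}, 2022.

\bibitem[Russo and Zou(2016)]{russo}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using
information theory. In \emph{AISTATS}, 2016.

\bibitem[Simchowitz et~al.(2021)]{simchowitz}
M.~Simchowitz, C.~Tosh, A.~Krishnamurthy, D.~Hsu, T.~Lykouris, M.~Dud\'ik, and
R.~Schapire. Bayesian decision-making under misspecified priors with
applications to meta-learning. In \emph{NeurIPS}, 2021.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: no regret and experimental
design. In \emph{ICML}, 2010.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand. Transportation cost for Gaussian and other product measures.
\emph{Geometric and Functional Analysis}, 6, 1996.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}.
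Cambridge University Press, 2018.

\bibitem[Villani(2009)]{villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Vovk et~al.(2005)]{vovk}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wang et~al.(2018)]{wang18}
Z.~Wang, B.~Kim, and L.~P. Kaelbling.
Regret bounds for meta Bayesian optimization with an unknown Gaussian process
prior. In \emph{NeurIPS}, 2018.

\bibitem[Wang et~al.(2024)]{wang24}
Z.~Wang, G.~E. Dahl, K.~Swersky, C.~Lee, Z.~Nado, J.~Gilmer, J.~Snoek, and
Z.~Ghahramani. Pre-trained Gaussian processes for Bayesian optimization.
\emph{JMLR}, 25, 2024.

\end{thebibliography}
}

\appendix

\section{Theorem~\ref{thm:lower}}
\label{app:lower}

The proof in this section uses Lemma~\ref{lem:max} and the standard facts (F1)
and (F2), all stated at the start of the next section.

\begin{proof}
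Write $L=\log K$ and $\Delta=\sqrt{TL/n}$. Since $\max(T,L)\le n$, we have
\begin{equation}
 \sqrt{\min(T,L)}\,(T+L)/n\le2\Delta .
 \label{eq:small}
\end{equation}
Let $p=\lfloor T/2\rfloor$ and $\beta=\tau/\sqrt n$, where $\tau\in(0,1]$ will
be chosen last. No constant below depends on $\tau$. There are $p$ \emph{probes}
and $K-p$ \emph{candidates}. For each candidate $j$ draw
$b_j\sim\Norm(0,\beta^2I_p)$ independently, once for all tasks. Under the prior
$P_b$, a task is
\[
 \mu_i=z_i\ \text{ for probes},\qquad
 \mu_j=\ip{b_j}{z}+g_j\ \text{ for candidates},
\]
where all $z_i$ and $g_j$ are independent standard normals. We compare both the
optimal policy and the learner with $V_0=\E\max(0,\xi_1,\dots,\xi_T)$, where the
$\xi_t$ are independent standard normals.

\textbf{Step 1: the optimal policy.} Form $T-p+1$ disjoint blocks of candidates,
each of size $\lfloor(K-p)/T\rfloor\ge K^{1/3}$. A policy that knows $b$ pulls
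all probes and finds the \emph{leader} of each block, which maximizes
$\ip{b_j}{z}$. It pulls the leaders of the first $T-p$ blocks. It gives score
$z_i$ to a probe, $g_j$ to a pulled leader and $0$ to the remaining leader, and
recommends the arm of highest score.

The noises $g_j$ of the leaders are independent standard normals, independent of
$(b,z)$. The expected highest score is therefore $V_0$, and the event $A$ that a
leader is recommended has probability at least $1/2$. Given $z$ and the scores,
each leader's $\ip{b_j}{z}$ has mean at least $c\beta\|z\|\sqrt L$, since it is
a maximum of at least $K^{1/3}\ge2$ independent Gaussians. As
$\Pr(|z_i|\le1/4)\le1/4$, we have $\E|z_i|\mathbf 1_A\ge1/16$, and hence
$\E\|z\|\mathbf 1_A\ge p^{-1/2}\sum_i\E|z_i|\mathbf 1_A\ge\sqrt p/16$. This
gives
\begin{equation}
 \E V^*(P_b)\ge V_0+c\tau\Delta .
 \label{eq:oracle}
\end{equation}

\textbf{Step 2: the learner's predictive law.} Let $Z$ be the $n\times p$ matrix
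of past probe values. Given the history, the $b_j$ are independent with laws
$\Norm(\hat b_j,\Lambda)$, where
$\Lambda=(\beta^{-2}I+Z^\top Z)^{-1}\preceq\beta^2I$. Given only $Z$, the
$\hat b_j$ are independent centred Gaussians with covariance
\[
 \beta^2I-\Lambda\preceq\min(\beta^2,\gamma^2)\,I,\qquad\gamma=\beta^2\|Z\| .
\]
By (F1) and (F2), $\E\gamma^2\le C\tau^4/n$.

Given the history and the new $z$, the new candidate values are independent with
laws $\Norm(\ip{\hat b_j}{z},1+z^\top\Lambda z)$. Define a \emph{surrogate} law
by replacing this variance with $v=1+\operatorname{tr}\Lambda$. For $v,v'\ge1$
we have $\KL(\Norm(0,v')\|\Norm(0,v))\le(v-v')^2/2$. The transcript, extended by
the value $\mu_{\Omega_T}$, involves at most $T+1$ candidates. By the chain
rule, the divergence between its two laws is at most
\[
 \tfrac12(T+1)\,\E(z^\top\Lambda z-\operatorname{tr}\Lambda)^2
 \le(T+1)p\beta^4\le T^2\beta^4 .
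\]
Under either law, given $(Z,z)$, the candidate values are centred Gaussians of
variance at most $2+\beta^2\|z\|^2$. Hence $\E\max_k\mu_k^2\le CL$ under both.
For densities $f,f'$ we have $\int(\sqrt f-\sqrt{f'})^2\le\KL(f\|f')$. Writing
$f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$ and applying Cauchy--Schwarz, we
find that the learner's two values differ by at most
$CT\beta^2\sqrt L\le C\tau^2\Delta$.

\textbf{Step 3: the learner's value.} We now work under the surrogate, which is
a centred Gaussian model given the history. We may assume that no arm is pulled
twice. Let $\nu_k$ be the posterior mean of arm $k$ just before it is pulled, or
at the end if it is never pulled. Every posterior variance is at most
$S^2=v+\max_j\|\hat b_j\|^2$. In terms of the innovations, then,
$y_t\le\nu_{a_t}+S\max(0,\xi_t)$. The final posterior mean is $y_t$ for the arm
pulled in round $t$, and $\nu_k$ for an unpulled arm $k$. The innovations are
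independent of the history, so
\begin{equation}
 \E\mu_{\Omega_T}\le V_0+V_0\,\E(S-1)+\E\max_k|\nu_k| .
 \label{eq:learner}
\end{equation}
Here $\E(S-1)\le\E(S^2-1)\le C\beta^2(T+L)$ by (F1), and
$V_0\le C\sqrt{\min(T,L)}$. By \eqref{eq:small}, the middle term is at most
$C\tau^2\Delta$.

For candidates, let $U=\max_j|\ip{\hat b_j}{z}|$, so that
$\E U^2\le CpL\,\E\gamma^2$. The posterior mean of an unpulled candidate is that
of $\ip{\hat b_j}{z}$, so its absolute value is at most the posterior mean of
$U$. Doob's inequality gives
$\E\max_j|\nu_j|\le2\sqrt{\E U^2}\le C\tau^2\Delta$.

For a probe $i$, write $\nu_i=\sum_tl_{it}\xi_t$. The coefficients $l_{it}$ are
predictable and vanish from the round in which $i$ is pulled. The sum
$\sum_tl_{it}^2$ is the reduction in the variance of $z_i$ before that round.
For a set $J$ of candidates put $A_i(J)^2=\sum_{j\in J}\hat b_{ji}^2$, and let
$J^*$ be the set of pulled candidates. The posterior precision matrix of the
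unpulled probes has $i$th diagonal entry at most $1+A_i(J^*)^2$. The posterior
variance of $z_i$ is at least the reciprocal of that entry. Therefore
\[
 \sum_tl_{it}^2\le A_i(J^*)^2 .
\]
To control the learner's choice of $J^*$, define
\[
 \phi(J)=\Big(\sum_i\big(A_i(J)-\gamma\sqrt T\big)_+^2\Big)^{1/2},\qquad
 \phi^*=\max_{|J|=T}\phi(J).
\]
Given $Z$, both $A_i(J)$ and $\phi(J)$ are $\gamma$-Lipschitz functions of
standard normals, and $\E[A_i(J)\mid Z]\le\gamma\sqrt T$. By (F1),
$\E[\phi(J)\mid Z]\le\gamma\sqrt p$. There are at most $K^T$ sets $J$, so
Lemma~\ref{lem:max} gives $\E[\phi^*\mid Z]\le C\gamma\sqrt{TL}$.

Split $\nu_i=\nu_i'+\nu_i''$, where $\nu_i'$ collects the rounds $t$ with
$\sum_{u\le t}l_{iu}^2\le4\gamma^2T$. Given the history, Lemma~\ref{lem:max}
bounds the mean of $\max_i|\nu_i'|$ by $C\gamma\sqrt{TL}$. The remaining rounds
are present only if $A_i(J^*)>2\gamma\sqrt T$, and in that case
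$A_i(J^*)\le2(A_i(J^*)-\gamma\sqrt T)$. Given the history, the mean of
$\sum_i(\nu_i'')^2$ is thus at most $4(\phi^*)^2$. Altogether
$\E\max_i|\nu_i|\le C\sqrt{TL}\,\E\gamma\le C\tau^2\Delta$.

Combining \eqref{eq:learner} with Step 2, the learner's true value, averaged
over $b$, is at most $V_0+C\tau^2\Delta$.

\textbf{Step 4: normalization.} By \eqref{eq:oracle}, the average excess regret
is at least $(c\tau-C\tau^2)\Delta$. Let $b^*=\max_j\|b_j\|$. By \eqref{eq:post}
and Lemma~\ref{lem:max}, the absolute value of any policy's value in $P_b$ is at
most $C\sqrt{1+(b^*)^2}\sqrt{\min(T,L)}$. The event $b^*>1$ therefore
contributes at most $C\sqrt{\min(T,L)}\,\E(b^*)^2\le C\tau^2\Delta$ to the
average excess, by \eqref{eq:small}. For a sufficiently small constant $\tau$,
some $b$ with $b^*\le1$ has excess at least $c\Delta$. Its variances are at most
$2$. Dividing all values in the construction by $\sqrt2$ completes the proof.
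\end{proof}

\section{Lemmas}
\renewcommand{\thelemma}{\Alph{section}\arabic{lemma}}

We use three standard facts.
\begin{itemize}
\item[(F1)] An $a$-Lipschitz function $F$ of a standard normal vector satisfies
$\operatorname{Var}F\le a^2$ and
$\E e^{\lambda(F-\E F)}\le e^{\lambda^2a^2/2}$ for all real $\lambda$
\citep{blm}.
\item[(F2)] An $a\times b$ matrix of independent standard normals has expected
operator norm at most $\sqrt a+\sqrt b$ \citep{vershynin}.
\item[(F3)] If $\rho$ is a standard Gaussian law, every law $\rho'$ has a
coupling $(B,B')$ with $\rho$ such that
$\E\|B-B'\|^2\le2\KL(\rho'\|\rho)$ \citep{talagrand}. The coupling can be chosen
measurably in the two laws \citep[Corollary 5.22]{villani}.
\end{itemize}
Fact (F3) remains true when $\rho$ is a $1$-Lipschitz image of a standard
Gaussian. To see this, pull back the density $d\rho'/d\rho$, which preserves the
divergence, and push the coupling forward.

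\begin{lemma}
\label{lem:max}
Suppose that random variables $S_1,\dots,S_N$ and $W\ge0$ satisfy
$\E e^{\lambda S_k-\lambda^2W/2}\le1$ for all $k$ and all real $\lambda$. Then
$\E\max_k|S_k|\le\sqrt{2\,\E W\log(2N)}$.
\end{lemma}

\begin{proof}
For $\lambda>0$, Jensen's inequality gives
$\lambda\E\max_k|S_k|-\lambda^2\E W/2\le\log(2N)$. Optimize over $\lambda$.
\end{proof}

The next lemma is Bartlett's decomposition with adaptively chosen columns.

\begin{lemma}
\label{lem:bartlett}
Let $\Theta$ be an $r\times d$ matrix of independent standard normals, with
$r\ge T$, and let $\omega$ be independent of $\Theta$. Let $(u_t)$ and $(e_t)$
be the Gram--Schmidt sequences of $(v_t)$ and $(\Theta v_t)$, where each
$v_t\in\R^d$ is a function of $(\omega,e_{1:t-1})$. Put
\[
 B_t=\Theta^\top e_t,\qquad Q_t=I-\sum_{j\le t}u_ju_j^\top,\qquad
 \Pi_t=I-\sum_{j\le t}e_je_j^\top .
\]
Condition on $(\omega,e_{1:t-1},B_{1:t-1})$. If $u_t=0$, then $e_t=0$ and
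$B_t=0$. Otherwise $e_t$ and $B_t$ are independent, $e_t$ is uniform on the unit
sphere of the range of $\Pi_{t-1}$, and
\[
 B_t\sim\chi u_t+Q_th ,
\]
where $\chi$ is a chi variable with $\operatorname{rank}\Pi_{t-1}$ degrees of
freedom and $h$ is an independent standard normal vector. Finally, given
$(\omega,e_{1:t},B_{1:t})$, the matrix $\Pi_t\Theta$ has the law of
$\Pi_t\Theta'Q_t$, where $\Theta'$ is an independent copy of $\Theta$.
\end{lemma}

\begin{proof}
We use induction on the last claim, which is trivial for $t=0$. It implies that
$\Pi_{t-1}\Theta v_t=\|Q_{t-1}v_t\|\,\Pi_{t-1}\Theta u_t$, and this settles the
case $u_t=0$. Otherwise write $\Pi_{t-1}\Theta=gu_t^\top+W$, with
$g=\Pi_{t-1}\Theta u_t$ and $W=\Pi_{t-1}\Theta Q_t$. These two are independent,
and $g$ is standard normal on the range of $\Pi_{t-1}$. Thus $g=\chi e_t$ with
$\chi$ and $e_t$ independent. Given $g$, the vector $W^\top e_t$ has law
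$\Norm(0,Q_t)$ and is independent of $\Pi_tW$, which has the law of
$\Pi_t\Theta'Q_t$. It remains to note that $B_t=\chi u_t+W^\top e_t$ and
$\Pi_t\Theta=\Pi_tW$.
\end{proof}

Let $\rho_t$ denote this conditional law of $B_t$. It depends only on $v_{1:t}$
and is a $1$-Lipschitz image of a standard Gaussian. Its mean is $c_tu_t$, where
$\sqrt{r-T}\le c_t\le\sqrt r$ by (F1), and so
$|c_t/\sqrt r-1|\le\sqrt{T/r}$. We will always have $v_t=x_{a_tt}$ and
$r\in\{q-1,q\}$. When the arms are chosen by a rule, $c_t$ and $u_t$ are
determined before $\xi_t$. Since $\sum_t\ip{x_k}{u_t}^2\le s^2$,
Lemma~\ref{lem:max} then gives
\begin{equation}
 \E\Big\|X\sum_t\xi_t\,(c_t/\sqrt r-1)\,u_t\Big\|_\infty\le\delta .
 \label{eq:shrink}
\end{equation}

\begin{lemma}
\label{lem:plan}
Let $q\ge T+1$. Consider a rule that may depend arbitrarily on $P$ and on the
planning set. Let it be driven by independent standard normals $\xi_{1:T}$ that
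are independent of the planning set and of the rule's randomness. Then
$\E\|\hat M-M\|_\infty\le4\delta$.
\end{lemma}

\begin{proof}
Let $r=q-1$ and take $\Theta$ from \eqref{eq:emp}. For each fixed sequence
$a\in\{1,\dots,K\}^T$, Lemma~\ref{lem:bartlett} provides independent vectors
$B^a_t$ with laws $\rho^a_t$, and these depend on $a$ only through $a_{1:t}$.
Write $B_t$ and $\rho_t$ for their values along the sequence that the rule
actually selects. Since $\hat u_t=e_t$, we have the exact identity
\begin{equation}
 \hat M-M=(\hat m-m)+X\sum_t\xi_t\,(B_t/\sqrt r-u_t).
 \label{eq:identity}
\end{equation}
The selected $B_t$ need not have law $\rho_t$, because the rule has seen
$\Theta$. We first bound this distortion.

Let $\mathbb P$ be the law of $(a_t,B_t,\xi_t)_{t\le T}$. Let $\mathbb Q$ be the
law under which, in each round, $a_t$ is drawn uniformly, then
$B_t\sim\rho_t$, and then $\xi_t\sim\Norm(0,1)$. For each sequence $a$ and each
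measurable set $A$,
\[
 \mathbb P\big(a_{1:T}=a,\ (B,\xi)\in A\big)\le\Pr\big((B^a,\xi)\in A\big)
 =K^T\,\mathbb Q\big(a_{1:T}=a,\ (B,\xi)\in A\big).
\]
Hence $\KL(\mathbb P\|\mathbb Q)\le T\log K$. Let $\rho'_t$ be the conditional
law under $\mathbb P$ of $B_t$ given $(a_{1:t},B_{1:t-1},\xi_{1:t-1})$. Dropping
nonnegative terms in the chain rule gives
$\sum_t\E\KL(\rho'_t\|\rho_t)\le T\log K$.

By (F3), we can construct $B'_t$ from $(a_{1:t},B_{1:t},\xi_{1:t-1})$ and fresh
randomness, so that its conditional law given
$(a_{1:t},B_{1:t-1},\xi_{1:t-1})$ is $\rho_t$ and
\begin{equation}
 \sum_t\E\|B_t-B'_t\|^2\le2T\log K .
 \label{eq:transport}
\end{equation}
Conditioning also on $B'_{1:t-1}$ does not change this law, since those vectors
are functions of the conditioning variables and of independent randomness.
Moreover, $\xi_t$ is independent of
$(a_{1:t},B_{1:t},B'_{1:t},\xi_{1:t-1})$.

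Now split the sum in \eqref{eq:identity} as $D_1+D_2+D_3$, where
\[
 D_1=\sum_t\xi_t\frac{B_t-B'_t}{\sqrt r},\qquad
 D_2=\sum_t\xi_t\frac{B'_t-c_tu_t}{\sqrt r},\qquad
 D_3=\sum_t\xi_t\Big(\frac{c_t}{\sqrt r}-1\Big)u_t .
\]
The terms of $D_1$ are martingale differences, so \eqref{eq:transport} gives
$\E\|D_1\|^2\le2T\log K/r$. Thus
$\E\|XD_1\|_\infty\le s\,\E\|D_1\|\le\delta$.

For $D_2$, condition on the earlier rounds, on $a_t$ and on $\xi_t$, and apply
(F1) to $\ip{x_k}{B'_t}$. Iterating over the rounds shows that
\[
 \E\exp\Big(\lambda\ip{x_k}{D_2}-\frac{\lambda^2s^2}{2r}\sum_t\xi_t^2\Big)\le1 .
\]
Lemma~\ref{lem:max} then gives $\E\|XD_2\|_\infty\le\delta$. The term $D_3$ is
bounded by \eqref{eq:shrink}, and $\E\|\hat m-m\|_\infty\le\delta$ by
Lemma~\ref{lem:max}.
\end{proof}

\begin{lemma}
\label{lem:cal}
In Algorithm~\ref{alg:main}, $\xi_{1:T}$ are independent standard normals,
independent of the planning set and of the base policy's randomness. On an
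extension of the probability space there is a vector $h\sim\Norm(0,I_d)$,
independent of all of these, for which
$\E\|\mu-M-XQ_Th\|_\infty\le5\delta$.
\end{lemma}

\begin{proof}
Let $\theta^0$ be the latent vector of the new task, and let
$\theta^1,\dots,\theta^q$ be those of the calibration tasks. Then
$\Theta=H[\theta^0,\dots,\theta^q]^\top$ is a $q\times d$ matrix of independent
standard normals. Since $H$ removes the mean, the vector formed in step 6 is
$\Theta x_{a_tt}$. Let $\omega$ consist of the planning set, the base policy's
randomness, $\zeta$, and the spare normals of step 7. Then $a_t$ is a function
of $(\omega,e_{1:t-1})$, so Lemma~\ref{lem:bartlett} applies with $r=q$.

List the nonzero $e_t$ in order and complete them at random to an orthonormal
basis. Given $\omega$, each basis vector is uniform on the unit sphere
orthogonal to its predecessors. The basis is therefore Haar distributed and
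independent of $\omega$. Its first coordinates form a uniform unit vector, and
multiplying by $\zeta$ gives a standard normal vector in $\R^q$, independent of
the other components of $\omega$. In round $t$ the algorithm reads either the
next unread coordinate of this vector or a spare normal. Which one it reads is
determined by $a_{1:t}$. This proves the first claim.

Let $\tilde\theta$ be the first row of $\Theta$ and put $w_t=(e_t)_1$, so that
$\E\|w\|^2\le T/q$. We have $\Theta=\sum_te_tB_t^\top+\Pi_T\Theta$. By the last
claim of Lemma~\ref{lem:bartlett},
\[
 \tilde\theta=\sum_tw_tB_t+\sqrt{1-\|w\|^2}\;Q_Th ,
\]
for a standard normal $h$ independent of $(\omega,e_{1:T},B_{1:T})$. Using
$\xi_tu_t=\zeta w_tu_t$, we obtain
\begin{align*}
 \theta^0-\sum_t\xi_tu_t-Q_Th
 ={}&(\theta^0-\tilde\theta)+\sum_tw_t(B_t-c_tu_t)
  +\big(\sqrt{1-\|w\|^2}-1\big)Q_Th\\
 &+(\sqrt q-\zeta)\sum_t\frac{c_t}{\sqrt q}\,w_tu_t
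  +\sum_t\xi_t\Big(\frac{c_t}{\sqrt q}-1\Big)u_t .
\end{align*}
Applying $X$ to the left side gives $\mu-M-XQ_Th$. We show that each of the five
terms on the right contributes at most $\delta$.

The first term is a centred Gaussian with covariance
$(2-2\sqrt{q/(q+1)})I\preceq I/q$, so Lemma~\ref{lem:max} applies. For the
second, note that the conditional laws in Lemma~\ref{lem:bartlett} do not depend
on the earlier $B_j$. Given $(\omega,e_{1:T})$, the $B_t$ are therefore
independent with laws $\rho_t$, and we apply (F1) and Lemma~\ref{lem:max} with
$W=s^2\|w\|^2$. The same choice of $W$ handles the third term, because
$1-\sqrt{1-\|w\|^2}\le\|w\|$. The fourth term has Euclidean norm at most
$|\zeta-\sqrt q|\,\|w\|$. Since $\E(\zeta-\sqrt q)^2\le\E(\zeta^2-q)^2/q=2$, it
contributes at most $s\sqrt{2T/q}\le\delta$. The fifth term is bounded by
\eqref{eq:shrink}.
\end{proof}

\end{document}
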